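# Trading Degree for Weight Norm in Neural Nets with Hadamard Product: One Logarithm per Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

A polynomial neural network (PNN) of degree $N$ is a linear combination of products of $N$ ReLU units. We ask how large the weights of a degree-$k$ PNN of unlimited width must be in order to reproduce a PNN of higher degree to accuracy $\varepsilon$ on a bounded domain. The answer is the $k$-fold iterated logarithm of $1/\varepsilon$. The upper bound is independent of the input dimension, and a single neuron of degree $k+1$ attains it whenever the dimension exceeds $k$. This follows from a classification of all continuous piecewise polynomial targets with polyhedral pieces. Their iterated gradient jumps decide whether a given degree represents them with finite norm and, if it does not, how many logarithms appear in the cost. We also determine the largest saving in norm that a higher degree offers on functions of frequency at most $\Lambda$: it is the $k$-fold iterated logarithm of $\Lambda$.

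## 1 Introduction

Networks with Hadamard products multiply hidden units as well as adding them. Wu et al. (2022) study a basic model of this kind, the ReLU PNN of degree $N$. They compute its neural tangent kernel and argue that the products change both how the network extrapolates and how fast it learns high frequencies.

Their model has a parameter that standard networks lack, the degree, and this raises a question that compares the model with itself. *If some of the factors are removed, how much must the weights grow to compensate?* Far from the origin no compensation is possible, because the degree limits the growth of the output. On a bounded domain every degree is a universal approximator, so the question is quantitative. We measure the weights by the $\ell_1$ path norm, which for degree one is the Barron norm.

A degree-one network pays $\log(1/\varepsilon)$, a degree-two network pays $\log\log(1/\varepsilon)$, a degree-three network pays $\log\log\log(1/\varepsilon)$, and so on. Our contributions are the following.

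- We prove matching upper and lower bounds on the cost of lowering the degree to any $k$ below the input dimension (Theorem 1).
- We treat every continuous spline and every degree (Theorem 2). In particular, a finite PNN either has finite degree-$k$ norm or costs exactly the $k$-fold logarithm. A ReLU network that is not a two-layer network costs at least $\log(1/\varepsilon)$ at every degree.
- We find the exact order of the advantage of a higher degree on band-limited functions (Theorem 3).

## 2 Background

### 2.1 Notation

Let $\sigma(t)=\max(t,0)$ and $Q_d=[-1,1]^d$. A *domain* is a compact convex set with nonempty interior. The iterated logarithms are
$$L_0(x)=x,\qquad L_k(x)=\log\big(e+L_{k-1}(x)\big).$$
The symbols $\lesssim$, $\asymp$, $C$ and $c$ stand for positive constants that do not depend on the accuracy, the smoothing scales or the frequency.

### 2.2 Neural networks with Hadamard product

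We take the network in Eq. (1) of Wu et al. (2022), a form of the Π-nets of Chrysos et al. (2020). We feed it the input $(x,1)$ and absorb its scaling constants into the output layer. At degree $k$ it computes
$$g(x)=\sum_{j=1}^m c_j\prod_{i=1}^k\sigma(\ell_{ji}(x)),\qquad \ell_{ji}\text{ affine}.\tag{1}$$
For a domain $\Omega$, let $\mathcal B_k$ be the closure in $C(\Omega)$ of the networks (1), of any width, with $\sum_j|c_j|\le1$ and $\sup_\Omega|\ell_{ji}|\le1$. For $k=0$ these are constants. The *degree-$k$ norm* and the *cost* are
$$\|g\|_{(k)}=\inf\{R>0:g\in R\mathcal B_k\},\qquad \mathcal C_k(f,\varepsilon)=\inf\{\|g\|_{(k)}:\ \sup\nolimits_\Omega|f-g|\le\varepsilon\}.$$
We write $\|g\|_{(k),\Omega}$ when the domain matters. Restricting to finite networks changes the cost no more than halving $\varepsilon$ does.

Earlier analyses of multiplicative networks concern tangent kernels (Choraria et al., 2022; Wu et al., 2022; Lyu et al., 2026) or numbers of neurons (Ben-Shaul et al., 2023; Arefin et al., 2026). Products of axis-parallel ReLUs underlie MARS (Friedman, 1991), and Ki et al. (2024) study an $\ell_1$ norm for that dictionary.

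### 2.3 Norm-bounded networks

Up to equivalence, $\|\cdot\|_{(1)}$ is the variation or Barron norm (Barron, 1993; Bach, 2017), which Ongie et al. (2020) describe by the Radon transform. E and Wojtowytsch (2020, 2022) analyze the singular sets of Barron functions and observe that products can leave the space. McCarty (2023) proves a conjecture of Ongie et al.: a finitely piecewise linear function of finite norm on $\mathbb R^d$ is a finite two-layer network. Vaishampayan and Wojtowytsch (2024) show that certain harmonic functions miss Barron space by only a logarithm.

These are the closest results, and all of them concern $k=1$. The use of gradient jumps as an obstruction comes from this line of work. Here $k=1$ is the base of an induction, and our subject is what happens for $k\ge2$. We know of no earlier appearance of iterated logarithms in this setting.

## 3 Analysis of polynomial neural networks

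Section 3.1 gives the worst-case law, Section 3.2 the classification behind it, and Section 3.3 a consequence for frequencies. The proofs are in the appendix.

### 3.1 Lowering the degree

**Theorem 1 (One logarithm per factor).** *Let $1\le k<N$ and let $\Omega\subset\mathbb R^d$ be a domain.*

*(a) If $\|f\|_{(N)}\le1$, then $\mathcal C_k(f,\varepsilon)\le C_N\,L_k(1/\varepsilon)$ for all $\varepsilon\in(0,1]$, where $C_N$ depends only on $N$.*

*(b) If $k<d$ and the origin is interior to $\Omega$, then $f=\sigma(x_1)\cdots\sigma(x_{k+1})$ satisfies $\mathcal C_k(f,\varepsilon)\ge c\,L_k(1/\varepsilon)$ for all small $\varepsilon$.*

**Remark:** For $k<\min(N,d)$ and a large norm budget $R$, the worst-case error of degree $k$ on $\mathcal B_N$ is therefore
$$1\big/\underbrace{\exp\exp\cdots\exp}_{k}\big(\Theta(R)\big).$$
Each factor adds one exponential. The degree of the target affects only the constants.

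### 3.2 The cost of an individual target

A *spline* is a function that equals a polynomial on each open cell of a finite hyperplane arrangement. We identify splines that agree almost everywhere, and call a spline continuous if it has a continuous representative. Finite PNNs and finite ReLU networks of any depth are continuous splines.

**Definition 1.** Let $f$ be a continuous spline and let $H=\{t=0\}$ be a hyperplane, in isometric coordinates $(t,z)$. The *jump* of $f$ across $H$ is the spline on $H$ given by
$$J_Hf(z)=\partial_tf(0+,z)-\partial_tf(0-,z).$$
These are the jumps of order one. If all jumps of order $j$ are continuous, their own jumps are the jumps of order $j+1$.

The *order* of $f$ is the least $r\ge1$ at which one of the following occurs:

- every jump of order $r$ is constant on its whole affine subspace, in which case $f$ is *tame*;
- some jump of order $r$ is discontinuous, in which case $f$ is *broken*.

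Only finitely many jumps are nonzero. Jumps of order $d$ live on points, so $r\le d$.

**Theorem 2 (Classification of splines).** *Let $f$ be a continuous spline of order $r$ on $\mathbb R^d$. There is a ball $B_0$ such that the following hold on every domain containing $B_0$, for every $k\ge1$, as $\varepsilon\to0$.*

*(a) If $k<r$, then $\mathcal C_k(f,\varepsilon)\asymp L_k(1/\varepsilon)$.*

*(b) If $k\ge r$ and $f$ is tame, then $\|f\|_{(k)}<\infty$.*

*(c) If $k\ge r$ and $f$ is broken, then $L_r(1/\varepsilon)\lesssim\mathcal C_k(f,\varepsilon)\lesssim L_r(1/\varepsilon)^{d-r+1}$.*

*The upper bounds hold on every domain. The lower bounds hold even when the error is measured in $L^1$.*

**Remark:** Informally, a kink of variable strength $v(z)$ can be built in two ways. The product $\sigma(t)v(z)$ uses up one factor. Ordinary ReLUs can also build it, but they pay in proportion to the size of $v$ at each of $\log(1/\varepsilon)$ scales. The best strategy makes $v$ with $k-1$ factors, to accuracy roughly $1/\log(1/\varepsilon)$, and leaves the small remainder to ordinary ReLUs. Lemma 3 carries this out, and Lemma 4 shows that every approximant must do something equivalent.

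**Corollary 1 (No intermediate rates).** *A finite PNN of degree $N$ is tame, of order at most $\min(N,d)$. Hence, on large domains and for each $k$, either its degree-$k$ norm is finite or its cost is $\asymp L_k(1/\varepsilon)$.*

**Corollary 2 (Degree does not replace depth).** *Let $f$ be a finite ReLU network on $\mathbb R^d$ that equals no finite two-layer ReLU network. On large domains, for every degree $k$,*
$$\log(1/\varepsilon)\lesssim\mathcal C_k(f,\varepsilon)\lesssim\log^d(1/\varepsilon).$$

**Remark:** For finitely many pieces, Corollary 2 makes McCarty's theorem quantitative and extends it to all degrees. Theorem 2 also extends it from linear to polynomial pieces: a continuous spline has finite Barron norm on every ball exactly when each $J_Hf$ is constant.

### 3.3 Spectral analysis

Let $\mathcal T_\Lambda$ be the space of real trigonometric polynomials $\sum_{\nu\in\mathbb Z^d,\,\|\nu\|_\infty\le\Lambda}c_\nu e^{i\pi\nu\cdot x}$ on $Q_d$.

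**Theorem 3.** *For $1\le k<\min(N,d)$, as $\Lambda\to\infty$,*
$$\sup_{0\ne f\in\mathcal T_\Lambda}\frac{\|f\|_{(k)}}{\|f\|_{(N)}}\asymp L_k(\Lambda).$$

**Remark:** No fixed degree reduces the norm by a power of the frequency. The saving over a standard network is at most of order $\log\Lambda$, and the saving over a network with one Hadamard product is at most of order $\log\log\Lambda$. This is a statement about path norms, and it is independent of the kernel analysis of Wu et al. (2022).

## 4 Examples

Each row follows from Theorem 2 by computing jumps. The entries give the growth of $\mathcal C_k$, with $L_j=L_j(1/\varepsilon)$.

| Target | Order | $k=1$ | $k=2$ | $k=3$ | $k\ge4$ |
|---|---|---|---|---|---|
| any $C^1$ spline | 1 | $O(1)$ | $O(1)$ | $O(1)$ | $O(1)$ |
| $x_2\,\sigma(x_1)$ | 2 | $L_1$ | $O(1)$ | $O(1)$ | $O(1)$ |
| $\sigma(x_1)\sigma(x_2)^2\sigma(x_3)^2$ | 2 | $L_1$ | $O(1)$ | $O(1)$ | $O(1)$ |
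| $\sigma(x_1)\sigma(x_2)\sigma(x_3)$ | 3 | $L_1$ | $L_2$ | $O(1)$ | $O(1)$ |
| $\sigma(x_1)\sigma(x_2)\sigma(x_3)\sigma(x_4)$ | 4 | $L_1$ | $L_2$ | $L_3$ | $O(1)$ |

In contrast, $\max(0,x_1,x_2)$ on $\mathbb R^2$ has the jump $\mathbf 1\{x_2<0\}$ across $\{x_1=0\}$. It is broken of order one, and its cost lies between $L_1$ and $L_1^2$ at every degree.

## 5 Conclusion

On bounded domains, degree can be exchanged for weight norm at the rate of one logarithm per factor. For a given spline, a finite computation with gradient jumps tells which degrees help and when further factors stop removing logarithms. Whether gradient descent finds the low-norm approximants constructed here is a question for future work.

## Contents of the Appendix

- Appendix A collects properties of the norms and an estimate for smoothed splines.
- Appendices B and C prove the upper and lower bounds of Theorem 2.
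- Appendix D derives Theorems 1 and 3 and the corollaries.
- Appendix E states the limitations.

## A Theoretical background

### A.1 Properties of the norms

The first three properties below follow from the definition, and the fourth from Taylor's formula with integral remainder.

**(P1)** We have $\|g\|_\infty\le\|g\|_{(k+1)}\le\|g\|_{(k)}$ and $\|g\tilde g\|_{(k+l)}\le\|g\|_{(k)}\|\tilde g\|_{(l)}$. On $Q_d$, the function $g$ is $k\|g\|_{(k)}$-Lipschitz for the maximum norm.

**(P2)** If $A$ is affine and $A(\Omega')\subset\Omega$, then $\|g\circ A\|_{(k),\Omega'}\le\|g\|_{(k),\Omega}$. The two dimensions may differ.

**(P3)** The norms are lower semicontinuous under uniform convergence. Hence the norm of an integral is at most the integral of the norms.

**(P4)** On $[-R,R]$, every $u\in C^2$ satisfies $\|u\|_{(1)}\le|u(0)|+2R|u'(0)|+2R\int|u''|$.

The next lemma uses the standard ridge representation, as in Ongie et al. (2020).

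**Lemma 1.** *Let $\Psi\in C^{n+3}(\mathbb R^n)$ be supported in a fixed ball, and let $A:\mathbb R^n\to\mathbb R^n$ be affine and $a$-Lipschitz, with $a\ge1$. On a fixed domain, $\|\Psi\circ A\|_{(1)}\le Ca\|\Psi\|_{C^{n+3}}$.*

*Proof.* Normalize $\|\Psi\|_{C^{n+3}}=1$. Fourier inversion in polar coordinates gives
$$\Psi(x)=\int_{S^{n-1}}g_\omega(\omega\cdot x)\,d\omega,\qquad g_\omega(t)=\frac1{2(2\pi)^n}\int_{\mathbb R}|\xi|^{n-1}\hat\Psi(\xi\omega)e^{i\xi t}\,d\xi .$$
Both $\hat\Psi$ and $\nabla\hat\Psi$ are $O((1+|\xi|)^{-n-3})$. So $g_\omega\in C^2$, the functions $g_\omega$ and $g_\omega'$ are uniformly bounded, and the Fourier transform of $g_\omega''$ is bounded in $H^1(\mathbb R)$. By Cauchy–Schwarz and Plancherel, $\|g_\omega''\|_{L^1}\le C$.

Now $g_\omega(\omega\cdot Ax)=u(e\cdot x)$, where $e$ is a unit vector and $u(t)=g_\omega(a't+b)$ with $0\le a'\le a$. Thus $|u(0)|+|u'(0)|+\int|u''|\le Ca$. Apply (P4), (P2) and (P3). ∎

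In particular, smooth functions have finite degree-one norm. Using a bounded extension operator from the cube, we also get
$$\|u\|_{(1),Q_d}\le C\|u\|_{C^{d+3}(Q_d)}.\tag{2}$$

### A.2 Smoothed splines

For a spline $p$ on $\mathbb R^n$ and $\Gamma\in C_c^\infty(\mathbb R\times\mathbb R^n)$, put
$$T^\Gamma_{h,u}p(t,z)=\int p(z-us)\,\Gamma(t/h,s)\,ds,\qquad T_h^\Gamma=T^\Gamma_{h,h}.$$
When $n=0$, integration over $\mathbb R^0$ means evaluation.

**Lemma 2.** *Fix $p$, $\Gamma$ and a domain in $\mathbb R^{1+n}$. Let $0<h\le u\le1$.*

*(a) We have $\|T^\Gamma_{h,u}p\|_{(1)}\le Ch^{-1}\log^n(2/u)$.*

*(b) If $p$ is continuous and $\int\Gamma(\tau,s)\,ds=0$ for every $\tau$, then $\|T_h^\Gamma p\|_{(1)}\le C\log^n(2/h)$.*

*Proof.* (a) We first simplify $p$ using the relations of Varchenko and Gelfand (1987). A spline is a sum of polynomials times products $\prod_i\mathbf 1\{\ell_i>0\}$. Suppose the gradients in one product are dependent. Then some nontrivial combination $\sum c_i\ell_i$ is a constant $\le0$, and so $\prod_{c_i\ne0}\mathbf 1\{c_i\ell_i>0\}=0$. Substituting $\mathbf 1\{\ell<0\}=1-\mathbf 1\{\ell>0\}$ expresses the product, almost everywhere, through shorter ones. We may therefore assume that the gradients are independent.

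Complete the $\ell_i$ to affine coordinates, split the new coordinates by sign, and expand the polynomial. An affine change of $z$ only changes $\Gamma$ and the domain. So it suffices to treat
$$p(z)=\prod_{l=1}^n z_l^{\alpha_l}\mathbf 1\{z_l>0\},\qquad \alpha_l\in\{0,1,2,\dots\}.$$

Let $\eta$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $I=\lceil\log_2(1/u)\rceil$. Choose a fixed integer $i_0<0$ such that only arguments $|y|\le2^{-i_0}$ occur in the integral. For such $y$,
$$1=\sum_{i=i_0}^{I-1}\big[\eta(2^iy)-\eta(2^{i+1}y)\big]+\eta(2^Iy).$$
This splits each factor of $p$ into uniformly bounded pieces indexed by $i_0\le i\le I$, with piece $i$ supported in $[0,2^{1-i}]$. For $i<I$ the piece is smooth and its $j$th derivative is $O(2^{ij})$.

Accordingly, $T^\Gamma_{h,u}p$ is a sum of $O(\log^n(2/u))$ terms indexed by $(i_1,\dots,i_n)$. Each term is supported where $|t|\le Ch$ and $|z_l|\le C2^{-i_l}$. A derivative in $t$ costs a factor $h^{-1}$. A derivative in $z_l$ costs a factor $2^{i_l}$: if $i_l<I$ it falls on the piece, and if $i_l=I$ we move it onto $\Gamma$. Each term thus equals $\Psi(t/h,2^{i_1}z_1,\dots,2^{i_n}z_n)$, with $\Psi$ of uniformly bounded support and derivatives. Since $2^I\le2/h$, Lemma 1 bounds its norm by $C/h$.

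(b) Take $\theta\in C_c^\infty(\mathbb R)$ of integral one, and put $\Gamma_l=\theta(s_1)\cdots\theta(s_l)\int\Gamma\,ds_1\cdots ds_l$. Then $\Gamma_0=\Gamma$ and $\Gamma_n=0$. The difference $\Gamma_{l-1}-\Gamma_l$ has integral zero in $s_l$, so it equals $\partial_{s_l}\Xi_l$ for some $\Xi_l\in C_c^\infty$. Integration by parts gives
$$T_h^\Gamma p=h\sum_lT_h^{\Xi_l}\partial_lp.$$
As $p$ is continuous, its distributional derivatives $\partial_lp$ are splines, and (a) applies. ∎

## B Proof of the upper bounds

In each dimension, fix a smooth radial probability density supported in the unit ball. Call it $\phi$ in dimension $d$ and $\rho$ in dimension $d-1$. Write $f^h(x)=\int f(x-hy)\phi(y)\,dy$, and define $v^h$ on a hyperplane in the same way with $\rho$.

**Lemma 3.** *Let $f$ be a continuous spline on $\mathbb R^d$, with jumps $v_H$ across the hyperplanes of its arrangement. Fix a domain $\Omega$. There are balls $B_H\subset H$ such that the following hold for $0<\varepsilon\le\delta\le1$.*

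*(i) $\|f^\varepsilon\|_{(1)}\le C\log^d(2/\varepsilon)$.*

*If every $v_H$ is continuous, then also:*

*(ii) $\|f^\varepsilon\|_{(1)}\le C\log(2/\varepsilon)$;*

*(iii) $\|f^\varepsilon-f^\delta\|_{(k)}\le C\big(1+\sqrt\delta\log(2/\varepsilon)+\sum_H\|v_H^\delta\|_{(k-1),B_H}\big)$ for $k\ge2$;*

*(iv) $\|f\|_{(k)}\le C\big(1+\sum_H\|v_H\|_{(k-1),B_H}\big)$ for $k\ge1$.*

*Proof.* A term indexed by $H$ is written in the coordinates $(t,z)$ of that hyperplane. Choose $B_H$ to contain $z-ts$ whenever $(t,z)\in\Omega$ and $|s|\le1$. We write $O_1(a)$ for a function whose degree-one norm is at most $Ca$.

**The derivative in the scale.** The function $\Theta(y)=\int_{|y|}^\infty\xi\,\phi(\xi)\,d\xi$ has compact support and gradient $-y\phi(y)$, so it is smooth. Put $\Theta_h=h^{-d}\Theta(\cdot/h)$. Then
$$\partial_hf^h(x)=\int\nabla f(x-hy)\cdot\nabla\Theta(y)\,dy=h\,(\Delta f)*\Theta_h(x).$$
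Green's formula on the cells, together with the continuity of $f$, gives $\Delta f=q+\sum_Hv_H\,dS_H$. Here $q$ is a spline and $dS_H$ is surface measure.

Apply Lemma 2(a) with $n=d$, $u=h$ and a kernel satisfying $\Gamma(0,\cdot)=\Theta$, and restrict to $t=0$. This gives $h\,q*\Theta_h=O_1(\log^d(2/h))$. Hence
$$\partial_hf^h=\sum_HT_h^\Theta v_H+O_1\big(\log^d(2/h)\big).\tag{3}$$
The bound on the error is integrable over $0<h\le1$.

Let $S_h(t)=hS_1(t/h)$ be the mollification of $(t,z)\mapsto\sigma(t)$. It equals $\sigma(t)$ for $|t|\ge h$, and $\|S_h\|_{(1)}\le C$. For this function $q=0$ and the jump is $1$, so
$$\partial_hS_h(t)=\kappa(t/h),\qquad\text{where }\kappa(\tau)=\int\Theta(\tau,s)\,ds.$$

**Proof of (i).** Lemma 2(a) bounds the sum in (3) by $Ch^{-1}\log^{d-1}(2/h)$. Integrate over $[\varepsilon,1]$ and use that $f^1$ is smooth.

**Proof of (ii) and (iii).** Let $v=v_H$. Lemma 2(b), with $\Gamma=\Theta-\kappa(\tau)\rho(s)$, gives
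$$T_h^\Theta v=\kappa(t/h)v^h(z)+O_1\big(\log^d(2/h)\big).$$
Next, $\partial_uv^u(z)=-\sum_l\int\partial_lv(z-us)\,s_l\rho(s)\,ds$. By Lemma 2(a),
$$\kappa(t/h)\,\partial_uv^u(z)=O_1\big(h^{-1}\log^d(2/u)\big)\qquad(h\le u\le1).$$
Integrate over $u\in[h,\delta]$, using $\int_0^\delta\log^d(2/u)\,du\le C\sqrt\delta$. For $h\le\delta$, equation (3) becomes
$$\partial_hf^h=\sum_H\kappa(t/h)v_H^\delta(z)+O_1\big(\log^d(2/h)+\sqrt\delta/h\big).\tag{4}$$
For $\delta=1$, Lemma 2(a) with $u=1$ bounds the sum by $C/h$, and integration proves (ii). For general $\delta$, integrating (4) over $[\varepsilon,\delta]$ gives
$$f^\delta-f^\varepsilon=\sum_H(S_\delta-S_\varepsilon)(t)\,v_H^\delta(z)+O_1\big(1+\sqrt\delta\log(2/\varepsilon)\big).$$
Now (P1) and (P2) give (iii).

**Proof of (iv).** We use the averaging extension familiar from trace theorems,
$$Ev(t,z)=\sigma(t)\int v(z-ts)\rho(s)\,ds.$$
For each $s$ the map $(t,z)\mapsto z-ts$ is affine, so $\|Ev\|_{(k)}\le C\|v\|_{(k-1),B_H}$. It remains to show that $f-\sum_HEv_H$ has finite degree-one norm.

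Let $\lambda$ be smooth and positive, with $\lambda(\tau)=|\tau|$ for $|\tau|\ge1$. Put
$$W_hv(t,z)=S_h(t)\,v^{h\lambda(t/h)}(z)=\int v(z-y)\,h^{2-d}\Phi(t/h,y/h)\,dy,$$
where $\Phi(\tau,s)=S_1(\tau)\lambda(\tau)^{1-d}\rho(s/\lambda(\tau))$. The function $W_1v$ is smooth, and $W_hv\to Ev$ locally uniformly as $h\to0$. Differentiation gives
$$\partial_hW_hv=T_h^\Gamma v,\qquad\Gamma=(2-d)\Phi-(\tau,s)\cdot\nabla\Phi.$$
On $|\tau|\ge1$ the function $\Phi$ is homogeneous of degree $2-d$, so $\Gamma$ vanishes there. Hence $\Gamma\in C_c^\infty$. Taking $v=1$ shows that $\int\Gamma(\tau,s)\,ds=\kappa(\tau)$.

Lemma 2(b) therefore applies to $\Theta-\Gamma$, and (3) yields
$$\partial_h\Big(f^h-\sum_HW_hv_H\Big)=O_1\big(\log^d(2/h)\big).$$
Integrate over $(0,1]$ and use (P3). ∎

*Proof of the upper bounds in Theorem 2.* If $f$ is tame, its jumps of order $r$ have finite degree-zero norm. Applying Lemma 3(iv) $r$ times proves (b).

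For (a) and (c), let $1\le k\le d$ and suppose that all jumps of order less than $k$ are continuous. Set $a=d-k+1$. If the jumps of order $k$ are continuous too, we may instead set $a=1$. We claim that on every domain
$$M(\varepsilon):=\|f^\varepsilon\|_{(k)}\le C\,L_k(1/\varepsilon)^a\qquad(0<\varepsilon\le1).\tag{5}$$

For $k=1$ this is Lemma 3(i) or (ii). Let $k\ge2$. By induction, (5) holds for each $v_H$, with $(d-1,k-1)$ in place of $(d,k)$ and with the same $a$. Put $\delta=L_1(1/\varepsilon)^{-2}$. There is $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$,
$$2\varepsilon\le\delta\le1,\qquad L_{k-1}(1/\delta)\le CL_k(1/\varepsilon),\qquad L_k(1/\delta)\le\tfrac12L_k(1/\varepsilon).$$
Since $\sqrt\delta\log(2/\varepsilon)\le C$, Lemma 3(iii) gives
$$M(\varepsilon)\le M(\delta)+CL_k(1/\varepsilon)^a.$$
Iterate until the scale exceeds $\varepsilon_0$. The added terms decrease geometrically, and $M$ is bounded on $[\varepsilon_0,1]$ by Lemma 3(i). This proves (5).

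Finally, $f$ is locally Lipschitz, so $\sup_\Omega|f-f^\varepsilon|\le C\varepsilon$. The upper bound in (a) follows from (5) with $a=1$. The one in (c) follows from (5) at degree $r$, together with (P1). ∎

## C Proof of the lower bounds

The next lemma turns an approximant of $f$ into an approximant of its jump. It removes one factor and replaces the accuracy by its logarithm.

**Lemma 4.** *Let $n,k\ge1$. Let $f$ be a continuous spline on $\mathbb R^{1+n}$ with jump $v$ across $\{t=0\}$. Suppose that $\|g\|_{(k),Q_{n+1}}\le R$ and $\|f-g\|_{L^1(Q_{n+1})}\le\varepsilon\le2^{-5}$. For every axis-parallel cube $U\subset Q_n$ there is $\tilde g$ with $\|\tilde g\|_{(k-1),Q_n}\le kR$ and*
$$\frac1{|U|}\int_U|v-\tilde g|\le C\Big(\frac R{\log(1/\varepsilon)}+\frac{\varepsilon^{1/5}}{|U|}\Big),$$
*where $C$ depends only on $f$ and $k$.*

*Proof.* At the price of an error $2\varepsilon$, we may assume that $g$ is a finite network (1) with $\sum|c_j|\le R$ and $|\ell_{ji}|\le1$.

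On $[-1,1]$, the even function $\psi(\tau)=12|\tau|-6$ is orthogonal to affine functions and satisfies $\int\sigma\psi=1$. Put $K=\lfloor\frac15\log_2(1/\varepsilon)\rfloor$ and
$$D_hu(z)=\frac1h\int_{-1}^1u(h\tau,z)\psi(\tau)\,d\tau,\qquad \bar D=\frac1K\sum_{j=K+1}^{2K}D_{2^{-j}}.$$

**The target.** Outside a set of $z\in Q_n$ of measure $O(h)$, the segment $[-h,h]\times\{z\}$ meets no hyperplane of the arrangement other than $\{t=0\}$. On such a segment, $f$ is an affine function of $t$ plus $v(z)\sigma(t)+O(t^2)$, so $D_hf=v+O(h)$. On the exceptional set, both $D_hf$ and $v$ are bounded because $f$ is Lipschitz. Hence $\|D_hf-v\|_{L^1}\le Ch$.

We also have $\|D_h(f-g)\|_{L^1}\le Ch^{-2}\varepsilon$. Together these give
$$\|\bar Dg-v\|_{L^1(Q_n)}\le C(2^{-K}+16^K\varepsilon)\le C\varepsilon^{1/5}.\tag{6}$$

**One ReLU.** Let $\ell=at+b(z)$ with $|a|\le1$. Then $D_h\sigma(\ell)=\mu(b(z)/h)$, where
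$$\mu(y)=\int_{-1}^1\sigma(a\tau+y)\psi(\tau)\,d\tau.$$
The function $\mu$ is Lipschitz uniformly in $a$, vanishes for $|y|\ge1$, and has $\mu(0)=|a|$.

Let $\beta=\sup_U|b|$. If $\beta\le h$, then $D_h\sigma(\ell)=|a|+O(\beta/h)$ on $U$.

If $\beta>h$, the set $\{|b|\le h\}$ has relative measure at most $4nh/\beta$ in $U$. To see this, rescale $U$ to $Q_n$ and write $b=w\cdot z+b_0$. We may assume that the set is nonempty and that $\beta\ge2h$. Then $\beta=\|w\|_1+|b_0|\le2\|w\|_1+h$, so some $|w_l|\ge\beta/(4n)$. Integrating first in $z_l$ gives the bound.

In both cases,
$$\frac1{|U|}\int_U\Big|D_h\sigma(\ell)-|a|\mathbf 1\{\beta\le h\}\Big|\le C\min\Big(\frac\beta h,\frac h\beta\Big).$$
The sum of the right side over all dyadic $h$ is bounded, uniformly in $\beta$. So there is a number $\gamma(\ell)\in[0,1]$ with
$$\frac1{|U|}\int_U\big|\bar D\sigma(\ell)-\gamma(\ell)\big|\le\frac CK.\tag{7}$$

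**One neuron.** Let $G=\prod_{i\le k}\sigma(\ell_i)$ and $G_i(z)=\prod_{l\ne i}\sigma(\ell_l(0,z))$. Each factor of $G$ differs from its value at $t=0$ by at most $|t|$. Expanding the product gives, uniformly on $Q_n$,
$$D_hG=\sum_iG_i\,D_h\sigma(\ell_i)+O(h).$$
By (7), the mean over $U$ of $|\bar DG-\sum_i\gamma(\ell_i)G_i|$ is at most $C/K$. The function $\sum_i\gamma(\ell_i)G_i$ has degree-$(k-1)$ norm at most $k$.

Define $\tilde g$ by replacing each neuron of $g$ with this function. Combining the last estimate with (6) proves the lemma. ∎

*Proof of the lower bounds in Theorem 2.* Put $j=\min(k,r)$. There is a chain of successive jumps $f=v_0,v_1,\dots,v_j$ in which $v_0,\dots,v_{j-1}$ are continuous. In case (a) we can take $v_j$ nonconstant, and in case (c) we can take it discontinuous. In both cases $j<d$.

After a similarity, $v_i$ lives on $\{x_1=\dots=x_i=0\}$. In case (a), choose the similarity so that $v_j$ is nonconstant on $Q_{d-j}$.

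In case (c), some two adjacent cells of $v_j$ carry polynomials that differ on their common wall. Otherwise $v_j$ would be continuous, because the cells around any point are linked through walls containing that point. Place the origin at a point of this wall where the polynomials differ and which lies on no other hyperplane of the arrangement of $v_j$.

Let $B_0$ contain the copies of $Q_d$ so obtained, for the finitely many values of $j$. By (P2), it suffices to work on $Q_d$.

Suppose that $\|f-g\|_{L^1(Q_d)}\le C\varepsilon$, and let $R=\max(1,\|g\|_{(k)})$. Abbreviate $L_i=L_i(1/\varepsilon)$. We must show that $R\ge cL_j$, so we may assume $R\le L_j$. Put $e_0=C\varepsilon$ and $e_i=L_i^{-1/2}$ for $i\ge1$. For small $\varepsilon$, we have $\log(1/e_{i-1})\ge cL_i$ for $1\le i\le j$.

Start with $g_0=g$. Suppose that $g_{i-1}$ has degree-$(k-i+1)$ norm at most $k^{i-1}R$ and lies within $e_{i-1}$ of $v_{i-1}$ in $L^1$. For any axis-parallel cube $U\subset Q_{d-i}$, Lemma 4 provides $g_i$ with
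$$\|g_i\|_{(k-i)}\le k^iR,\qquad\frac1{|U|}\int_U|v_i-g_i|\le C\Big(\frac R{L_i}+\frac{\exp(-cL_i)}{|U|}\Big).\tag{8}$$
For $i<j$, take $U=Q_{d-i}$. Since $R\le L_j\le L_{i+1}$, the $L^1$ error is at most $e_i$ for small $\varepsilon$. The construction therefore continues up to $i=j$.

In case (a), take $U=Q_{d-j}$ at the last step. Here $j=k$, so $g_j$ is constant and the left side of (8) is bounded below by a positive constant. Hence $R\ge cL_k$.

In case (c), take $U=L_j^{-2}Q_{d-j}$. By (P1), the oscillation of $g_j$ on $U$ is $O(RL_j^{-2})=o(1)$. The wall bisects $U$, and $v_j$ tends to two different values on the two halves. The left side of (8) is again bounded below, while $\exp(-cL_j)/|U|\to0$. Hence $R\ge cL_r$. ∎

If $f$ is positively homogeneous of some degree, dilation and (P2) transfer these lower bounds to every domain with the origin in its interior.

## D Proofs of the remaining results

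### D.1 Proof of Theorem 1

The nonzero jumps of order $j$ of $F_N(y)=\prod_{i\le N}\sigma(y_i)$ are products of $N-j$ of its factors. So $F_N$ is tame of order $N$ in any dimension at least $N$. Part (b) follows from Theorem 2(a) and homogeneity.

For (a), estimate (5) gives a function $G$ on $Q_N$ with $|F_N-G|\le\varepsilon/2$ and $\|G\|_{(k)}\le C_NL_k(1/\varepsilon)$. Every $f\in\mathcal B_N$ lies within $\varepsilon/2$ of a finite sum $\sum_jc_j\,F_N\circ A_j$, where $\sum|c_j|\le1$ and each $A_j=(\ell_{j1},\dots,\ell_{jN})$ maps $\Omega$ into $Q_N$. By (P2), $\sum_jc_j\,G\circ A_j$ is the required approximant. ∎

### D.2 Proofs of Corollaries 1 and 2

Jumps obey the product rule $J_H(g\tilde g)=g|_H\,J_H\tilde g+\tilde g|_H\,J_Hg$, and $J_H\sigma(\ell)$ is constant. So a jump of a finite PNN of degree $N$ is a finite PNN of degree $N-1$. All iterated jumps are therefore continuous, and those of order $\min(N,d)$ are constant. Theorem 2 gives Corollary 1.

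The jumps of a ReLU network are piecewise constant. Suppose that they are all continuous, and hence equal to constants $c_H$. Let $t_H$ be a signed distance to $H$. Then $f-\sum_Hc_H\sigma(t_H)$ is continuous, piecewise affine and free of jumps, so it is affine. This makes $f$ a finite two-layer network. Every other ReLU network is therefore broken of order one, and Theorem 2(c) gives Corollary 2. ∎

### D.3 Proof of Theorem 3

**Upper bound.** We split $f$ in the manner of Brezis and Gallouët (1980). Let $\Lambda\ge2$ and $f\in\mathcal T_\Lambda$ with $\|f\|_{(N)}=1$. Put $s=d+3$ and $\delta=\Lambda^{-s-1}$, and define
$$Pu(x)=\int u\big((1-\delta)x+\delta y\big)\phi(y)\,dy,\qquad x\in Q_d.$$
By (P2) and (P3), $P$ does not increase the degree-$k$ norm. Differentiating the kernel gives $\|Pu\|_{C^s}\le C\delta^{-s}\|u\|_\infty$. Bernstein's inequality gives
$$\|f-Pf\|_{C^s}\le C\delta\|f\|_{C^{s+1}}\le C\delta\Lambda^{s+1}\|f\|_\infty\le C.$$
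By Theorem 1(a), there is $g$ with $\|f-g\|_\infty\le\delta^s$ and $\|g\|_{(k)}\le CL_k(\Lambda)$. Write
$$f=Pg+P(f-g)+(f-Pf).$$
By (2), the last two terms have bounded degree-one norm. Hence $\|f\|_{(k)}\le CL_k(\Lambda)$.

**Lower bound.** Let $u_\Lambda$ be the Fejér mean of degree $\lfloor\Lambda\rfloor$ of the $2$-periodic extension of $|t|$. It is an average of translates of a triangle wave, so $\|u_\Lambda\|_{(1),Q_1}\le C$. Since the wave is Lipschitz, $|u_\Lambda(t)-|t||\le C\Lambda^{-1/2}$ on $Q_1$.

The function $f=\prod_{i\le k+1}u_\Lambda(x_i)$ belongs to $\mathcal T_\Lambda$ and has $\|f\|_{(N)}\le C$. It lies within $C\Lambda^{-1/2}$ of $\prod_{i\le k+1}|x_i|$, which is a homogeneous spline of order $k+1$. Theorem 2(a) gives
$$\|f\|_{(k)}\ge cL_k(c\sqrt\Lambda)\ge c'L_k(\Lambda).\qquad∎$$

## E Limitations

For broken splines with $k\ge r$, Theorem 2(c) determines the number of logarithms but leaves their power between $1$ and $d-r+1$. We have not optimized $C_N$, and at practical accuracies the constants may matter more than the iterated logarithms. The results concern path norms on bounded domains. They give no bounds on width, on training time or on extrapolation.
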